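# A Short Proof of the Stability Bound for Output Feedback MPC with Adaptive Tubes

Claude

*Autonomous unpublished manuscript*

**Abstract**—A short, self-contained proof is given of the boundedness and robust exponential stability theorem of Dey and Bhasin for output feedback model predictive control (MPC) with adaptive tubes. From a feasible start, and for as long as their algorithm returns an input, one induction confines the plant and observer states to the constraint set. The stated estimate follows, with the radius of that set as its residual constant. An example shows that this constant is asymptotically sharp as the error bounds tend to zero, so the version of the theorem with a vanishing residual is false. Another example shows that the algorithm can become infeasible under the original assumptions. If the initial-error sets are invariant at all times, falling back on the stored plan extends the theorem to all times. Recursive feasibility holds if, in addition, terminal sections have homothetic successors and the backup retains the tube shape and terminal set.

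**Index Terms**—Predictive control, adaptive observers, homothetic tubes, recursive feasibility.

## I. Introduction

Model predictive control enforces hard constraints by planning over a finite horizon and applying the first planned input. When neither the model nor the state is known exactly, the constrained optimal control problem (COCP) has to be posed for estimates, and its guarantees have to survive their updates.

Tube methods handle uncertainty by planning sets rather than points. In homothetic tubes [2], [3], these sets are scaled translates of one polytope. Output feedback is accommodated in [4] by tightening the constraints for an observer, and set-membership identification is incorporated in [5]. Dey and Bhasin combine tubes with an adaptive observer in [6], and update the tube shape and terminal ingredients under state feedback in [7]. Their scheme in [1] has both features and needs no common stabilizing gain.

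The main result of [1], Theorem 3, asserts that the closed-loop signals are bounded and that the observer state satisfies

$$\|\hat x_t\|\le c_1c_2^t\|\hat x_0\|+c_3 \tag{1}$$

with $c_1>0$, $c_2\in(0,1)$ and a finite $c_3$, described as depending on the disturbance and error bounds. The same is asserted for the plant. The proof, apparently the only one available, uses a convergence theorem for the adaptive law, a recursive feasibility theorem, and a comparison of optimal costs for tubes with different numbers of vertices.

In this paper, (1) is derived from the tightened constraints alone, with $c_3$ equal to the radius of the state constraint set. Such an estimate expresses boundedness rather than convergence. The hypotheses of [1] allow nothing better in general: the closed loop can rest next to a corner of the constraint set, however small the errors are.

The contributions are as follows:

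- The conclusions of [1, Theorem 3] are proved, without additional assumptions, at every instant at which the algorithm of [1] returns an input (Theorem 2). The residual constant is asymptotically sharp (Example 2).
- The recursive feasibility claim [1, Theorem 2] is shown to be false as stated (Example 1). An all-time statement therefore needs a fallback input or a further hypothesis.
- Both remedies are provided when the initial-error sets are invariant at all times. One follows the stored plan (Theorem 2). The other imposes a terminal condition and retains the tube shape and terminal set in the backup (Theorem 1).

The tools are standard. The tightening argument goes back at least to [4], and tubes are shifted as in [2], [3], [5]. The stored-plan fallback is that of [8], [9], and a one-step version appears in [1, Remark 4]. The terminal condition is of the kind used in [3], [5], [10]. For stability conditions that treat the tube cost at the level of sets, see [11].

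*Notations:* The symbols $\oplus$, $\ominus$ and $\mathbf{co}$ stand for Minkowski sum, Pontryagin difference and convex hull. An empty Minkowski sum is $\{0\}$, and polytopes are convex and bounded. The norm $\|\cdot\|$ is Euclidean, $\|z\|_V^2=z^\top Vz$, and $|\mathbb X|=\max_{x\in\mathbb X}\|x\|$. A homothet of $\mathbb G$ is a set $\alpha\oplus\beta\mathbb G$ with $\beta\ge0$. RPI means robust positive invariant.

## II. Problem Statement

As in [1], consider the plant

$$x_{t+1}=Ax_t+Bu_t+d_t,\qquad y_t=Cx_t,\qquad C=[I_q\;\;0], \tag{2}$$

with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and $d_t\in\mathbb D$, under the constraints

$$x_t\in\mathbb X,\qquad u_t\in\mathbb U. \tag{3}$$

The polytopes $\mathbb X,\mathbb U,\mathbb D$ have the origin in their interiors. The realization is in observable canonical form, so the last $n-q$ columns of $A$ are known. The unknown $[A\;B]$ and $x_0$ lie in known polytopes $\Psi$ and $\mathbb X_0\subseteq\mathbb X$.

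The goal is to establish boundedness and (1) for the controller of [1], which is recalled next.

## III. Adaptive Observer and Uncertainty Sets

Fix a Schur matrix $F$ with the same last $n-q$ columns as $A$, and put $\Phi(y,u)=[I_n\otimes y^\top\;\;I_n\otimes u^\top]$. Let $p$ list, row by row, the first $q$ columns of $A-F$ and then $B$. Then

$$\Phi(Cx,u)\,p=(A-F)x+Bu. \tag{4}$$

This correspondence maps $\Psi$ to a polytope $\Pi$, and an estimate $\hat p_t$ to matrices $\hat A_t,\hat B_t$.

### A. Observer

With $M_0=0$ and $M_{t+1}=FM_t+\Phi(y_t,u_t)$, (2) and (4) give

$$x_t=M_tp+F^tx_0+\sum_{k<t}F^{t-1-k}d_k. \tag{5}$$

For an estimate $\hat\theta_t=(\hat p_t,\hat x_{0_t})$ of $\theta=(p,x_0)$, the observer state and its error are

$$\hat x_t=M_t\hat p_t+F^t\hat x_{0_t},\qquad \tilde x_t=x_t-\hat x_t. \tag{6}$$

If $\hat\theta_{t+1}=\hat\theta_t$, then $\hat x_{t+1}=F\hat x_t+\Phi(y_t,u_t)\hat p_t$, that is,

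$$\hat x_{t+1}=\hat A_t\hat x_t+\hat B_tu_t+(\hat A_t-F)\tilde x_t. \tag{7}$$

### B. Adaptation and backup

Put $\omega_t=[CM_t\;\;CF^t]$ and $\mathcal N_t=\bigoplus_{k<t}CF^k\mathbb D$. Each $z\in\{y,\omega,\mathcal N\}$ is filtered by $z_t^{(0)}=z_t$ and

$$z_0^{(i)}=0,\qquad z_t^{(i)}=\sigma z_{t-1}^{(i)}+(1-\sigma)z_{t-1}^{(i-1)},\qquad 1\le i<\dim\theta,$$

where $\sigma\in(0,1)$ and sets are added in the Minkowski sense. The non-falsified set is the convex set

$$\Xi_t=\{\bar\theta\mid y_t^{(i)}-\omega_t^{(i)}\bar\theta\in\mathcal N_t^{(i)}\text{ for all }i\}.$$

Initially $\hat\theta_0\in\Pi_0\times\mathbb X_{0_0}=\Pi\times\mathbb X_0$. For $t\ge1$, the sets $\Pi_t$ and $\mathbb X_{0_t}$ are the two projections of $(\Pi_{t-1}\times\mathbb X_{0_{t-1}})\cap\Xi_t$. The estimate $\hat\theta_t$ is a gradient step projected onto $\Pi_t\times\mathbb X_{0_t}$; the form of this step is immaterial here. A rejected update is replaced by the *backup*

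$$\hat\theta_t\leftarrow\hat\theta_{t-1},\quad \Pi_t\leftarrow\mathbf{co}(\Pi_t\cup\{\hat p_{t-1}\}),\quad \mathbb X_{0_t}\leftarrow\mathbf{co}(\mathbb X_{0_t}\cup\{\hat x_{0_{t-1}}\}). \tag{8}$$

**Lemma 1.** The sets $\Pi_t\times\mathbb X_{0_t}$ are non-increasing in $t$ and contain $\theta$ and $\hat\theta_t$.

*Proof:* By (5), $y_t-\omega_t\theta\in\mathcal N_t$. The common linear filter preserves this inclusion, so $\theta\in\Xi_t$ and no update discards $\theta$. Intersection can only shrink the sets, and (8) takes convex hulls inside the previous convex sets. The estimate belongs to the sets by construction. ∎

## IV. Adaptive Tube MPC and Its Guarantees

### A. Error sets

Let $\widetilde{\mathbb X}_{0_t}=\mathbb X_{0_t}-\hat x_{0_t}$ and, for $i\ge0$,

$$\begin{aligned}
\mathbb W_t&=\{\Phi(Cx,u)(\bar p-\hat p_t)\mid x\in\mathbb X,\ u\in\mathbb U,\ \bar p\in\Pi_t\}\oplus\mathbb D,\\
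\widetilde{\mathbb X}_{t,i}&=F^{t+i}\widetilde{\mathbb X}_{0_t}\oplus\bigoplus_{k<t+i}F^k\mathbb W_t,\qquad
\mathcal E_{t,i}=(\hat A_t-F)\widetilde{\mathbb X}_{t,i}.
\end{aligned} \tag{9}$$

**Lemma 2.** The sets $\widetilde{\mathbb X}_{t,i}$ contain the origin and are uniformly bounded. If (3) holds before time $t$ and $\hat\theta_t=\hat\theta_s$ for some $s\le t$, then $\tilde x_t\in\widetilde{\mathbb X}_{s,t-s}$.

*Proof:* By Lemma 1, $\widetilde{\mathbb X}_{0_t}$ and $\mathbb W_t$ contain the origin and are uniformly bounded. Since $\sum_k\|F^k\|<\infty$, the first claim follows. The second follows from Lemma 1 and the difference of (5) and (6):

$$\tilde x_t=F^t(x_0-\hat x_{0_s})+\sum_{k<t}F^{t-1-k}\big(\Phi(y_k,u_k)(p-\hat p_s)+d_k\big).\qquad\blacksquare$$

### B. Terminal ingredients and tube shape

Fix a horizon $N\ge1$ and weights $Q,R\succ0$. Let $\mathbb S_t$ be a bounded set containing every partial sum $\bigoplus_{k<l}F^k\mathbb W_t$, such as the RPI outer approximation used in [1]. Put

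$$\mathbb Z_{t,i}=F^{t+i}\widetilde{\mathbb X}_{0_t}\oplus\mathbb S_t,\qquad \bar{\mathcal E}_t=(\hat A_t-F)\mathbb Z_{t,N-1}.$$

The ingredients of the COCP are a weight $P_t\succ0$, a gain $K_t$, a compact terminal set $\widehat{\mathbb X}_{TS_t}$ and a polytope $\mathbb G_t$. Both sets have the origin in their interiors. With $A_{K_t}=\hat A_t+\hat B_tK_t$, the ingredients are *admissible* if

$$P_t\succeq A_{K_t}^\top P_tA_{K_t}+Q+K_t^\top RK_t, \tag{10a}$$

$$P_{t-1}\succeq A_{K_t}^\top P_tA_{K_t}+Q+K_{t-1}^\top RK_{t-1}\quad(t\ge1), \tag{10b}$$

$$\widehat{\mathbb X}_{TS_t}\oplus\mathbb Z_{t,N}\subseteq\mathbb X,\quad K_t\widehat{\mathbb X}_{TS_t}\subseteq\mathbb U,\quad A_{K_t}\widehat{\mathbb X}_{TS_t}\oplus\bar{\mathcal E}_t\subseteq\widehat{\mathbb X}_{TS_t}, \tag{10c}$$

$$A_{K_t}\mathbb G_t\oplus(\hat A_t-F)\mathbb Z_{t,0}\subseteq\mathbb G_t. \tag{10d}$$

These are the conditions of Assumptions 3 and 4 and Criterion 1 of [1]. Its Assumption 2, that $\mathbb X\ominus\mathbb Z_{0,0}\neq\emptyset$, is not needed. The following is used only to continue the closed loop indefinitely.

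**Assumption 1.** $F\widetilde{\mathbb X}_{0_t}\subseteq\widetilde{\mathbb X}_{0_t}$ for all $t$.

It implies

$$\widetilde{\mathbb X}_{t,i}\subseteq\mathbb Z_{t,i}\subseteq\mathbb Z_{t,k}\qquad(i\ge k\ge0). \tag{11}$$

*Remark 1:* In [1], this invariance is assumed at $t=0$ but invoked at every $t$ (Sec. IV-D there). It can always be enforced by an outer approximation, as in [1, Remark 1]: take for $\widetilde{\mathbb X}_{0_t}$ the closed convex hull of $\bigcup_{k\ge0}F^k(\mathbb X_{0_t}-\hat x_{0_t})$. This enlargement preserves inclusions and uniform boundedness, so all proofs here apply unchanged.

### C. COCP and algorithm

The decision variables are homothets $\mathbb T_{i|t}=\alpha_{i|t}\oplus\beta_{i|t}\mathbb G_t$, $0\le i\le N$, and inputs $\mathfrak u_{i|t}^{[j]}$, $0\le i<N$. Here $j$ indexes the vertices $\mathfrak g_t^{[j]}$ of $\mathbb G_t$, and $\mathfrak s_{i|t}^{[j]}=\alpha_{i|t}+\beta_{i|t}\mathfrak g_t^{[j]}$. The COCP $\mathbb P_t$ minimizes

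$$\sum_j\Big(\sum_{i<N}\big(\|\mathfrak s_{i|t}^{[j]}\|_Q^2+\|\mathfrak u_{i|t}^{[j]}\|_R^2\big)+\|\mathfrak s_{N|t}^{[j]}\|_{P_t}^2\Big)$$

subject to

$$\hat x_t\in\mathbb T_{0|t},\qquad \mathbb T_{N|t}\subseteq\widehat{\mathbb X}_{TS_t}, \tag{12a}$$

and, for all $i<N$ and all $j$,

$$\mathbb T_{i|t}\subseteq\mathbb X\ominus\widetilde{\mathbb X}_{t,i},\quad \mathfrak u_{i|t}^{[j]}\in\mathbb U,\quad \hat A_t\mathfrak s_{i|t}^{[j]}+\hat B_t\mathfrak u_{i|t}^{[j]}\in\mathbb T_{i+1|t}\ominus\mathcal E_{t,i}. \tag{12b}$$

A solution defines feedback laws $\pi_{i|t}$ on $\mathbb T_{i|t}$ for $i<N$. A point is written as a convex combination of the $\mathfrak s_{i|t}^{[j]}$ and is assigned the same combination of the $\mathfrak u_{i|t}^{[j]}$. Extend this plan by $\mathbb T_{i|t}=\widehat{\mathbb X}_{TS_t}$ for $i>N$ and $\pi_{i|t}(z)=K_tz$ for $i\ge N$.

**Algorithm 1.** Solve $\mathbb P_0$ with admissible ingredients and apply $u_0=\pi_{0|0}(\hat x_0)$. At each $t\ge1$:

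1. Update the estimates and sets. If admissible ingredients are found and $\mathbb P_t$ is feasible, solve it and apply $u_t=\pi_{0|t}(\hat x_t)$.
2. Otherwise use (8), keep $(P_t,K_t)=(P_{t-1},K_{t-1})$, recompute $\hat x_t$, and rebuild $\mathbb P_t$ with admissible ingredients. If it is feasible, solve it and apply $u_t=\pi_{0|t}(\hat x_t)$.
3. If this fails too, keep the backup data and apply $u_t=\pi_{t-s|s}(\hat x_t)$, where $s$ is the last time at which a COCP was solved.

Steps 1 and 2 are the algorithm of [1]. Step 3 acts only when that algorithm returns no input.

### D. Recursive feasibility and stability analysis

Both theorems rest on the following induction.

**Lemma 3.** Let $\mathbb P_0$ be feasible. Suppose that Step 3 is not used up to time $t$, or that Assumption 1 holds. Let $s\le t$ be the last time at which a COCP was solved. Then $x_t,\hat x_t\in\mathbb X$ and $u_t\in\mathbb U$. Moreover, the next observer state, if computed with $\hat\theta_{t+1}=\hat\theta_t$, lies in $\mathbb T_{t-s+1|s}$.

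*Proof:* Every $z\in\mathbb T_{i|s}$ satisfies

$$z\oplus\widetilde{\mathbb X}_{s,i}\subseteq\mathbb X,\quad \pi_{i|s}(z)\in\mathbb U,\quad \big(\hat A_sz+\hat B_s\pi_{i|s}(z)\big)\oplus\mathcal E_{s,i}\subseteq\mathbb T_{i+1|s}. \tag{13}$$

For $i<N$, this follows from (12b) and convexity. For $i\ge N$, a case needed only with Step 3, it follows from (10c) and (11), because $z\in\widehat{\mathbb X}_{TS_s}$.

Now use induction on $t$, with $i=t-s$. The inclusion $\hat x_t\in\mathbb T_{i|s}$ holds by (12a) if $i=0$, and by the induction hypothesis otherwise. Since $\hat\theta_t=\hat\theta_s$ and (3) holds before $t$, Lemma 2 gives $0,\tilde x_t\in\widetilde{\mathbb X}_{s,i}$. All claims follow from (7) and (13) with $z=\hat x_t$. ∎

Recursive feasibility needs a further hypothesis, as Example 1 will show. Condition (10c) places the successor of a terminal section in the terminal set, whereas the COCP needs a *homothet containing that successor* to lie there. This step is taken without proof in [1, Appendix IV].

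**Assumption 2.** For every $t$ and every homothet $\mathbb T\subseteq\widehat{\mathbb X}_{TS_t}$ of $\mathbb G_t$, some homothet $\mathbb T^+$ of $\mathbb G_t$ satisfies $A_{K_t}\mathbb T\oplus\bar{\mathcal E}_t\subseteq\mathbb T^+\subseteq\widehat{\mathbb X}_{TS_t}$.

This holds, with $\mathbb T^+=\widehat{\mathbb X}_{TS_t}$, if the terminal set is itself a homothet of $\mathbb G_t$, as in [10].

**Theorem 1.** Let Assumptions 1 and 2 hold. Let Step 2 use $\mathbb G_t=\mathbb G_{t-1}$ and $\widehat{\mathbb X}_{TS_t}\supseteq\widehat{\mathbb X}_{TS_{t-1}}$; an admissible choice of this kind always exists. If a COCP is solved at time $t$ in Algorithm 1, then Step 1 or Step 2 yields a feasible COCP at every later time.

*Proof:* See Appendix I. ∎

The main theorem uses neither Assumption 2 nor Theorem 1.

**Theorem 2.** Let $\mathbb P_0$ be feasible. Consider either

- the algorithm of [1], for as long as it returns an input, or
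- Algorithm 1 under Assumption 1, for all $t\ge0$.

Then, for every disturbance sequence in $\mathbb D$:

1. The signals are bounded: $x_t,\hat x_t\in\mathbb X$, $u_t\in\mathbb U$ and $\hat\theta_t\in\Pi\times\mathbb X_0$.
2. The estimation error sets are uniformly bounded. The observer satisfies (1), and the plant satisfies $\|x_t\|\le c_1c_2^t\|x_0\|+c_3$, with $c_3=|\mathbb X|$ and any $c_1>0$, $c_2\in(0,1)$.

*Proof:* Part 1 is contained in Lemmas 1 and 3. It gives $\|\hat x_t\|,\|x_t\|\le|\mathbb X|$, and hence both estimates. Lemma 2 bounds the error sets. ∎

*Remark 2:* The proof uses neither optimality, nor (10a)–(10b), nor convergence of the adaptive law. It also needs no uniform bound on $P_t$ or on the number of vertices, both of which enter [1, Appendix V]. The constant $|\mathbb X|$ serves for all values of the error bounds. The constant constructed in [1] likewise involves $\mathbb X$ and $\mathbb U$, through the quantity $\gamma_1$ defined there.

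When $P_t$ is bounded, a standard input-to-state estimate shows how the error bounds enter the residual, and what else does.

**Proposition 1.** In the setting of Theorem 2, suppose $P_t\preceq\lambda Q$ for all $t$, with $\lambda>1$. Let $\bar w$, $\bar e$ and $\bar v$ be uniform bounds, in $\|\cdot\|_Q$, on $\mathbb W_t$, $\tilde x_t$ and $\hat B_t(u_t-K_tx_t)$. Then both estimates of Theorem 2 hold in $\|\cdot\|_Q$ with

$$c_1=\sqrt\lambda,\qquad c_2=\sqrt{1-1/\lambda},\qquad c_3=\frac{c_1(\bar w+\bar v)}{1-c_2}+(1+c_1)\bar e .$$

*Proof:* See Appendix II. ∎

## V. Examples and Discussion

In both examples $n=2$, $m=N=R=1$, and $\Psi$ and $\mathbb X_0$ are singletons. Thus $\widetilde{\mathbb X}_{0_t}=\{0\}$, $\mathbb W_t=\mathbb D$, and no adaptation occurs. The ingredients are constant, so (10b) coincides with (10a). All four assumptions of [1] hold.

### A. Loss of feasibility

**Example 1.** Take $q=2$, $F=0$, $B=0$, $\mathbb U=[-1,1]$ and

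$$A=\tfrac12\begin{bmatrix}0&1\\1&0\end{bmatrix},\quad \mathbb D=[-2,2]\times[-8,8],\quad \mathbb X=\{\|x\|_1\le20\},\quad x_0=(20,0).$$

With $Q=I$, the pair $P=\frac43I$, $K=0$ satisfies (10a). Take $\mathbb S_t=\mathbb D$, so that $\bar{\mathcal E}_t=A\mathbb D=[-4,4]\times[-1,1]$. Choose

$$\widehat{\mathbb X}_{TS}=\mathbb X\ominus\mathbb D=\{\|x\|_1\le10\},\qquad \mathbb G=[-6,6]\times[-4,4].$$

Condition (10c) holds because $A$ halves the 1-norm and $A\mathbb D$ has 1-norm radius 5. Condition (10d) holds with equality. These are the maximal terminal set and the minimal RPI shape recommended in [1].

The problem $\mathbb P_0$ is feasible with $\mathbb T_{0|0}=\{x_0\}$ and $\mathbb T_{1|0}=\{(0,10)\}$, since $\widetilde{\mathbb X}_{0,0}=\{0\}$. Any input gives $\hat x_1=(0,10)$. Feasibility of $\mathbb P_1$ would require

$$\mathbb T_{1|1}\supseteq A\hat x_1\oplus A\mathbb D=[1,9]\times[-1,1].$$

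A homothet of $\mathbb G$ of width at least 8 has height at least $16/3$. Hence $\mathbb T_{1|1}$ would have a corner of 1-norm at least $9+8/3>10$, contrary to (12a). The backup poses the same problem, so the algorithm of [1] returns no input at $t=1$.

### B. Sharpness of the residual

**Example 2.** Take $q=1$, any $\delta>0$, and

$$A=F=\begin{bmatrix}0&1\\0&0\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad x_0=(15,15),$$

$$\mathbb D=\{\|d\|_\infty\le\delta\},\qquad \mathbb X=\{\|x\|_\infty\le15+2\delta\},\qquad \mathbb U=[-15,15].$$

All prediction error sets equal $\{0\}$. The estimation errors lie in $\mathbb S_t=\mathbb D\oplus F\mathbb D=[-2\delta,2\delta]\times[-\delta,\delta]$. Put

$$V=\begin{bmatrix}189&-180\\-180&200\end{bmatrix},\qquad Q=\frac V{50},\qquad P=V-BB^\top,$$

and $K=-(R+B^\top PB)^{-1}B^\top PA=[0\;\;0.9]$. Then $P,Q\succ0$, and (10a) holds because

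$$P-A_K^\top PA_K-Q-K^\top RK=0.98V-28BB^\top=168\,\xi\xi^\top,\qquad \xi=(1.05,-1)^\top.$$

The terminal set $\{\|x\|_\infty\le15\}$ satisfies (10c).

Let $\Delta$ be the triangle with vertices $a_1=(15,15)$, $a_2=(5,6)$ and $a_3=(10,6)$, that is,

$$\Delta=\{(\zeta_1,\zeta_2)\mid \zeta_2\ge6,\ \ 1.8\zeta_1-12\le\zeta_2\le0.9\zeta_1+1.5\}.$$

Put $\mathbb G=\Delta-o$, where $o=(6,6.5)$ is interior to $\Delta$. The map $z\mapsto o+A_K(z-o)$ sends the vertices to $(14.5,14.15)$ and $(5.5,6.05)$, both in $\Delta$. Hence (10d) holds. Every positive multiple of $\mathbb G$ gives the same COCP, so $\mathbb G$ may be taken arbitrarily close to the minimal RPI set $\{0\}$.

Appendix III shows that at $\hat x_t=a_1$ the unique optimal solution has $\mathbb T_{0|t}=\mathbb T_{1|t}=\Delta$ and gives $u_t=15$. By (7),

$$\hat x_t=(15,15)\qquad\text{for all }t.$$

Letting $t\to\infty$ in (1) forces

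$$c_3\ge15\sqrt2=|\mathbb X|-2\sqrt2\,\delta .$$

As $\delta\to0$, the disturbance, estimation error and prediction error bounds all vanish, while the best possible $c_3$ approaches $|\mathbb X|$. Thus [1, Theorem 3] cannot be read as giving a residual that vanishes with these bounds, and $\bar v$ cannot be dropped from Proposition 1. The cost inequality of [1, Appendix V] also fails here: it predicts a strict decrease, but the optimal cost is constant.

## VI. Conclusion

The boundedness and stability estimates of [1] follow from one induction on the tightened constraints, at every instant at which the algorithm returns an input. The residual constant so obtained is asymptotically sharp. With invariant initial-error sets, the estimates extend to all times, either by following the stored plan or under the terminal and backup conditions of Theorem 1. A residual that vanishes with the uncertainty would require a different design or stronger hypotheses.

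## Appendix I. Proof of Theorem 1

By induction, it suffices to treat the backup problem at time $t+1$. Its point estimate, weight and gain are those of time $t$. Lemma 1 gives $\widetilde{\mathbb X}_{0_{t+1}}\subseteq\widetilde{\mathbb X}_{0_t}$ and $\mathbb W_{t+1}\subseteq\mathbb W_t$, so

$$\widetilde{\mathbb X}_{t+1,i}\subseteq\widetilde{\mathbb X}_{t,i+1},\qquad \mathcal E_{t+1,i}\subseteq\mathcal E_{t,i+1}. \tag{14}$$

One may take $\mathbb S_{t+1}=\mathbb S_t$, and then $\mathbb Z_{t+1,i}\subseteq\mathbb Z_{t,i}$ by (11). The old ingredients therefore remain admissible, with (10b) reducing to (10a).

Let $\mathbb T^+$ be given by Assumption 2 for $\mathbb T_{N|t}$. Take the sections $\mathbb T_{1|t},\dots,\mathbb T_{N|t},\mathbb T^+$, and as inputs the values of $\pi_{1|t},\dots,\pi_{N|t}$ at the vertices. Lemma 3 gives $\hat x_{t+1}\in\mathbb T_{1|t}$, and $\mathbb T^+\subseteq\widehat{\mathbb X}_{TS_{t+1}}$, so (12a) holds. All of (12b) except the last transition follows from (13) and (14). The last transition holds by the choice of $\mathbb T^+$, since $\mathcal E_{t+1,N-1}\subseteq\mathcal E_{t,N}\subseteq\bar{\mathcal E}_t$. ∎

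## Appendix II. Proof of Proposition 1

By (3) and Lemma 1,

$$x_{t+1}=A_{K_t}x_t+\hat B_t(u_t-K_tx_t)+w_t,\qquad w_t\in\mathbb W_t.$$

Put $P_{-1}=P_0$. Condition (10b), or (10a) at $t=0$ and in Steps 2 and 3, gives

$$A_{K_t}^\top P_tA_{K_t}\preceq P_{t-1}-Q\preceq c_2^2P_{t-1}.$$

Hence $\|x_{t+1}\|_{P_t}\le c_2\|x_t\|_{P_{t-1}}+c_1(\bar w+\bar v)$. Iterating, and using $Q\preceq P_t\preceq\lambda Q$, yields

$$\|x_t\|_Q\le c_1c_2^t\|x_0\|_Q+\frac{c_1(\bar w+\bar v)}{1-c_2}.$$

Replacing $x_t,x_0$ by $\hat x_t,\hat x_0$ adds at most $(1+c_1)\bar e$. ∎

## Appendix III. Optimal Solution in Example 2

Let $\hat x_t=a_1$, and let $e_1,e_2$ be the coordinate vectors. For a feasible solution, write $s_j$ and $z_j$ for the vertices of $\mathbb T_{0|t}$ and $\mathbb T_{1|t}$ corresponding to $a_j$, and $v_j$ for the inputs.

The candidate is $s_j=z_j=a_j$ and $v_j=h_j$, where $h_j=e_2^\top a_j$. It is feasible because $\Delta$ lies in the terminal set and in the tightened state set, $h_j\in\mathbb U$, and the successors $(15,15)$ and $(6,6)$ lie in $\Delta$.

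Direct calculation gives $V\sum_ja_j=810e_1$ and $\sum_j\|a_j\|_V^2=810\cdot15$. Therefore any points $b_j=\alpha+\beta a_j$ satisfy

$$\sum_ja_j^\top Vb_j=810\,e_1^\top b_1. \tag{15}$$

The vertex $s_1$ maximizes both coordinates on $\mathbb T_{0|t}$, which contains $a_1$. Both coordinates of $s_1$ are thus at least 15, and (15) gives

$$\sum_ja_j^\top Qs_j\ge243. \tag{16}$$

The successors $(e_2^\top s_j,v_j)$ lie in $\mathbb T_{1|t}$. On this triangle, $z_2$ and $z_3$ minimize the second coordinate, and $z_1$ maximizes $z\mapsto(810e_1-15e_2)^\top z$. With (15), it follows that

$$\begin{aligned}
\sum_j\big(h_jv_j+a_j^\top Pz_j\big)&=(810e_1-15e_2)^\top z_1+15v_1+6\sum_{j=2,3}(v_j-e_2^\top z_j)\\
&\ge810\,e_2^\top s_1\ge12150.
\end{aligned} \tag{17}$$

The candidate attains equality in (16) and (17). The cost is the sum of two positive definite quadratic forms, one in $(s_j)$ and one in $(v_j,z_j)$. In the associated inner products, (16) and (17) each read $\langle\mu^*,\mu-\mu^*\rangle\ge0$, where $\mu$ and $\mu^*$ are the relevant parts of the feasible solution and the candidate. Hence $\|\mu\|^2\ge\|\mu^*\|^2+\|\mu-\mu^*\|^2$ for each part, and the candidate is the unique minimizer. Since $\hat x_t$ is the vertex $a_1$, the applied input is $h_1=15$.

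The sign constraint on $\beta_{i|t}$ is written in [1] only for $i\ge1$, but allowing $\beta_{0|t}<0$ changes nothing. After relabelling the pairs $(s_j,v_j)$, (17) needs only one vertex with second coordinate at least 15. Reflecting $\mathbb T_{0|t}$ through its centroid preserves $\sum_j\|s_j\|_Q^2$ and the range of the first coordinate, so (16) applies to the reflected section. Equality of costs would then force $\mathbb T_{0|t}=\mathbf{co}\{(5,3),(15,12),(10,12)\}$, which does not contain $a_1$. ∎
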